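# Depth Beyond the Gaussian Approximation: A Strict Hierarchy of Neural Network Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

On inputs of unit norm, the Gaussian limit of a deep fully connected network is also the Gaussian limit of a network with one hidden layer. We show that at finite width every additional layer produces new laws. For networks with independent Gaussian weights, the joint law of the outputs of a linear network with $L+1$ hidden layers, whose widths and input dimension are at least $2^L$, cannot be approximated weakly by networks with $L$ hidden layers. The approximating networks may have any widths, any bias variances and any measurable activations. For a deep network of width $n$ with non-affine, polynomially bounded activations, the para-Gaussian correction shows that the best uniform approximation by one hidden layer, on four inputs and two outputs, has error of order exactly $1/n$. With no bound on depth, networks approximate every mixture of centred Gaussian processes that is continuous and isotropic in all dimensions.

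## 1 Introduction

A network with random weights defines a probability law on functions. This law describes the network on initialisation, and it is the prior in Bayesian deep learning. As the layers become wide it converges to a Gaussian process [Nea96, MRH⁺18]. For inputs on the unit sphere, the limit does not record depth: one hidden layer with a suitable activation reproduces the limiting kernel of any deep network [DFS16, SAD22].

Finite networks, however, are not Gaussian. Nica and Ortmann [NO24] describe the correction of size $1/n$ by a four-point kernel $C$, and propose these *para-Gaussian* laws as a route to understanding how depth creates non-Gaussian behaviour. Error bounds for such expansions are now known to every order [NO26, Cel26]. These results describe a given network. They leave open whether its non-Gaussian behaviour requires depth, or whether a shallower network with other widths and activations can imitate it, as happens in the Gaussian limit.

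In this article we show that, for Gaussian weights and unit-norm inputs, no layer can in general be spared. Section 2 states the hierarchy theorem, in which the separating examples are sufficiently wide linear networks. Section 3 uses the kernel $C$ to find the exact order of the gap between one hidden layer and deep non-linear networks, including ReLU networks. Section 4 proves the hierarchy using symmetric Hermite polynomials. Section 5 shows that networks of unbounded depth approximate all continuous isotropic priors.

## 2 Network Priors

A *network* with $L$ hidden layers is specified by widths $n_1,\dots,n_L\ge1$, bias variances $b_0,\dots,b_L\ge 0$ and Borel activations $\varphi_1,\dots,\varphi_L:\mathbb R\to\mathbb R$. For $x\in S^{d-1}$ put
$$
h^0(x)=(\sqrt{b_0},\,x),\qquad z^\ell(x)=W^\ell h^{\ell-1}(x)\in\mathbb R^{n_\ell},\qquad h^\ell(x)=\Big(\sqrt{b_\ell},\ \frac{\varphi_\ell(z^\ell(x))}{\sqrt{n_\ell}}\Big).
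$$
The matrices $W^\ell$ have independent $N(0,1)$ entries. Other weight variances can be absorbed into the activations and biases. The outputs are the coordinates of $z^{L+1}=W^{L+1}h^L$. Given the hidden layers, they are independent centred Gaussian processes with covariance $\Sigma(x,y)=\langle h^L(x),h^L(y)\rangle$.

**Definition 1.** A ***prior*** is a random positive semi-definite kernel $\Sigma$. Its *outputs* are processes that, given $\Sigma$, are independent centred Gaussians with covariance $\Sigma$. For a finite input set $X$, let $\operatorname{dist}_{X,r}(\Sigma,\Sigma')$ be the Lévy–Prokhorov distance between the joint laws of $r$ outputs on $X$.

A prior $\Sigma$ on $S^{d-1}$ is ***approximable at depth $L$*** if, for all $X$ and $r$, the infimum of $\operatorname{dist}_{X,r}(\Sigma,\Sigma')$ over the priors $\Sigma'$ of networks with at most $L$ hidden layers is zero.

This distance is at most the total variation distance, so our lower bounds also hold in total variation. A network is *linear* if $\varphi_\ell(t)=t$ and $b_\ell=0$ for all $\ell$. The main result is the following.

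**Theorem 2.** *Let $L\ge1$ and $d,n_1,\dots,n_{L+1}\ge 2^L$. The prior $\Sigma$ on $S^{d-1}$ of the linear network with these $L+1$ hidden layers is not approximable at depth $L$. That is, there are a finite set $X$, an integer $r$ and $\varepsilon>0$ such that*
$$
\operatorname{dist}_{X,r}(\Sigma,\Sigma')\ge\varepsilon
$$
*for the prior $\Sigma'$ of every network with at most $L$ hidden layers, whatever its widths, bias variances and Borel activations.*

The class of priors approximable at depth $L$, taken over all input dimensions, therefore grows strictly with every $L$. The outputs depend continuously on the slope of a leaky ReLU, so the conclusion also holds for leaky ReLU networks with slope close enough to $1$. How close depends on the architecture.

Classical depth separations concern the approximation of a fixed function, and they restrict the width and the activation of the shallower network [ES16, Tel16, Saf26]. Some restriction is needed in that setting, since two hidden layers with a specially built activation approximate every continuous function at bounded width [MP99]. Theorem 2 needs neither restriction, although its target computes only linear functions.

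Two earlier observations about priors are close to our methods. The fourth cumulant distinguishes convolutional from locally connected networks with the same Gaussian limit [NBSR21]. The tails of linear and ReLU networks become heavier with depth [VVMA19, ZP21]. Tails alone cannot prove Theorem 2, because a single neuron with a suitable activation gives $\Sigma(x,x)$ any law on $[0,\infty)$. Our main step shows that tails do certify depth when the random function is linear and of high rank.

## 3 One Hidden Layer: Connection to Para-Gaussians

Let $\mathcal E$ be the convex set of positive definite $4\times4$ matrices with unit diagonal, with coordinates $(\rho_{\alpha\beta})_{\alpha<\beta}$. The law of a network on four inputs $X$ depends only on their Gram matrix $\rho(X)$.

**Theorem 3.** *Let $d\ge4$ and $L\ge2$. Fix bias variances and polynomially bounded activations, none almost everywhere equal to an affine function. Let $\Sigma_n$ be the prior with $L$ hidden layers of width $n$. For every closed box $U\subset\mathcal E$ with non-empty interior there are $c_1,c_2>0$ such that, for all large $n$,*
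$$
\frac{c_1}{n}\le\inf_{\Sigma'}\ \sup_{X:\,\rho(X)\in U}\operatorname{dist}_{X,2}(\Sigma_n,\Sigma')\le\frac{c_2}{n}.
$$
*The infimum is over all networks with one hidden layer. The same bounds hold in total variation.*

The lower bound rests on the operator
$$
\Omega=\partial_{13}\partial_{24}-\partial_{14}\partial_{23},\qquad \partial_{\alpha\beta}=\partial/\partial\rho_{\alpha\beta}.
$$
A Gaussian density $\gamma_\rho$ satisfies Price's identity $\partial_{\alpha\beta}\gamma_\rho=\partial_{z_\alpha}\partial_{z_\beta}\gamma_\rho$ [Pri58]. Hence $\Omega\gamma_\rho=0$, which is John's ultrahyperbolic equation [Joh38]. Expectations over one first-layer neuron inherit this equation. The para-Gaussian kernel of a deep network does not.

To compute that kernel, rescale each layer so that its infinite-width variance is $1$. This only rescales the output. Let $\kappa_\ell(t)=b_\ell+\mathbb E[\varphi_\ell(\zeta_1)\varphi_\ell(\zeta_2)]$ for standard Gaussians with correlation $t$. By the Hermite expansion, $\kappa_\ell$ is a non-affine power series with non-negative coefficients summing to $1$. Put
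$$
K_0(t)=\frac{b_0+t}{b_0+1},\qquad K_\ell=\kappa_\ell\circ K_{\ell-1},\qquad A_\ell=\prod_{i=\ell+1}^L\kappa_i'\circ K_{i-1}.
$$
Applied entrywise, $K_\ell$ maps $\mathcal E$ into $\mathcal E$ by the Schur product theorem.

Let $C(\alpha,\beta;\gamma,\delta)=\lim_n n\operatorname{Cov}(\Sigma_n(x_\alpha,x_\beta),\Sigma_n(x_\gamma,x_\delta))$. Solving the known recursion for $C$ [Yai20, Han24, NO26] gives
$$
C(1,2;3,4)=\sum_{\ell=1}^L\operatorname{Cov}(Q^\ell_{12},Q^\ell_{34}),\tag{1}
$$
$$
Q^\ell_{\alpha\beta}=A_\ell(\rho_{\alpha\beta})\,\varphi_\ell(\zeta_\alpha)\varphi_\ell(\zeta_\beta)+B_\ell(\rho_{\alpha\beta})\big(\varphi_\ell(\zeta_\alpha)^2+\varphi_\ell(\zeta_\beta)^2\big).
$$
Here $\zeta\sim N(0,K_{\ell-1}(\rho))$, and the $B_\ell$ are smooth functions whose form is not needed. Appendix A.1 includes a derivation.

**Lemma 4.** *The function $\Omega C(1,2;3,4)$ does not vanish identically on any non-empty open subset of $\mathcal E$.*

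*Proof.* The operator $\Omega$ kills every term of (1) in which the expectations involve at most three of the $\zeta_\alpha$. It also kills the product of the means. What remains is
$$
\Omega C=\sum_{\ell=1}^L A_\ell(\rho_{12})A_\ell(\rho_{34})\Big[K_{\ell-1}'(\rho_{13})K_{\ell-1}'(\rho_{24})-K_{\ell-1}'(\rho_{14})K_{\ell-1}'(\rho_{23})\Big]\,\mathbb E\Big[H_4(\zeta)\prod_{\alpha=1}^4\varphi_\ell(\zeta_\alpha)\Big].
$$
Here $H_4=\partial_{z_1}\partial_{z_2}\partial_{z_3}\partial_{z_4}\gamma/\gamma$ is the multivariate Hermite polynomial of the density $\gamma$ of $\zeta$. The expression is real analytic on $\mathcal E$, so it suffices to find one point where it is positive.

Take $\rho_{13}=\rho_{24}=t$ and the other four coordinates equal to $s$, with $0<s<t<1$. Then $A_\ell(s)>0$. The bracket is zero for $\ell=1$ and positive for $\ell\ge2$.

The matrix $K_{\ell-1}(\rho)$ has the same form, with entries $0<s'<t'<1$. Thus $(\zeta_1,\zeta_3)$ and $(\zeta_2,\zeta_4)$ are independent and identically distributed given a common Gaussian summand $\xi$ of variance $s'$. By Price's identity, the last expectation equals $\mathbb E f(\xi)^2$, where $f(\xi)=\partial_{t'}\mathbb E[\varphi_\ell(\zeta_1)\varphi_\ell(\zeta_3)\mid\xi]$. This is positive because $\mathbb Ef(\xi)=\kappa_\ell'(t')>0$. ∎

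Appendix A.1 deduces Theorem 3 from Lemma 4 without expanding the shallow network, which need not be wide or have any moments.

## 4 Many Hidden Layers: Symmetric Hermite Polynomials

For a linear network, the para-Gaussian correction depends on the architecture only through $\sum_\ell 1/n_\ell$. Theorem 2 therefore needs a different invariant.

**Theorem 5.** *Let $L\ge1$ and $d\ge2^L$. Let $T$ be a random matrix with $d$ columns, of rank $d$ almost surely, with finite moments of all orders. If the prior $\langle Tx,Ty\rangle$ on $S^{d-1}$ is approximable at depth $L$, then for every unit vector $x$ and every integer $p\ge1$,*
$$
\big(\mathbb E|Tx|^{2p}\big)^{1/p}\le(2p-1)^L\,\mathbb E|Tx|^2.\tag{2}
$$

*Proof of Theorem 2.* Here $T$ is a normalised product of $L+1$ Gaussian matrices, and it has rank $d$ if $d=2^L$. We may assume $d=2^L$ by restricting to a subsphere. The variable $|Tx|^2$ is a product of independent variables $\chi^2_{n_\ell}/n_\ell$, so it has mean $1$. Since $\mathbb E(\chi_n^2)^p\ge p!$, the left side of (2) is at least $(p/e)^{L+1}/\prod_\ell n_\ell$. This contradicts (2) for large $p$. ∎

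The rest of this section proves Theorem 5. A shallow network could try to store the input in the digits of the norm $|h^\ell(x)|$ and then decode it with an irregular activation. Proposition 6 limits how much can be stored in this way. We then show that every layer must act linearly.

### 4.1 Fields and their limits

Let $S_0=\{v/|v|:v\in\mathbb Z^d\setminus\{0\}\}$. Any two points of this countable set lie in a plane through the origin that contains infinitely many of its points.

Under the hypothesis of Theorem 5, a diagonal argument gives a sequence of networks whose outputs converge in law to those of the target, for every finite $X\subset S_0$ and every $r$. Their kernels then converge in law too. Indeed, tightness of the outputs gives tightness of the kernels, and the joint law of all outputs determines the law of the kernel by the law of large numbers. Passing to a subsequence and decreasing $L$ if necessary, we assume that every network has exactly $L$ hidden layers. We suppress the index of the sequence, and all limits are taken along it.

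A *field* is a sequence of random maps $F$ from $S_0$ to separable real Hilbert spaces, such that each moment of each $|F(x)|$ is bounded along the sequence. Its kernel is $k_F(x,y)=\langle F(x),F(y)\rangle$.

Consider finitely many fields, or more generally sequences bounded in $L^2$, placed in a common Hilbert space. Along a subsequence, all their inner products converge jointly in law. The limit is the Gram array of random vectors, which we denote by $\hat F(x)$ and call a *limit* of the fields. Linear relations and tensor products pass to limits, since they are expressed by inner products. Statements about limits hold almost surely, and we take further subsequences when more fields are added.

We use three notions.

**Degree.** Call points of $S_0$ *admissible* if they are pairwise non-parallel and lie in one plane through the origin. The $D$-th tensor powers of any $D+1$ admissible points form a basis of the symmetric $D$-tensors on that plane. A field has *degree* $D\ge1$ if, for all admissible $x,y_1,\dots,y_{D+1}$,
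$$
x^{\otimes D}=\sum_a\gamma_ay_a^{\otimes D}\quad\Longrightarrow\quad F(x)-\sum_a\gamma_aF(y_a)\to0\ \text{ in }L^2.\tag{3}
$$
This property depends only on $\mathbb Ek_F$, up to errors $o(1)$. Every limit of a field of degree $1$ is the restriction of a linear map on $\mathbb R^d$. To see this, note that (3) gives $\hat F(-x)=-\hat F(x)$, and then induct on the number of non-zero coordinates of $x$.

**Dimension.** Let $\dim\hat F$ be the least dimension of a semialgebraic set, in a finite-dimensional subspace, that contains $\hat F(S_0)$. It is infinite if there is no such set, and it depends only on the kernel. Semialgebraic dimension is not increased by closure, by polynomial images, or by preimages under polynomial maps with finite fibres [BCR98, §2.8]. In particular, for finite direct sums,
$$
\dim\bigoplus_i\hat H_i\ \le\ \dim\bigoplus_i\hat H_i\otimes\hat H_i.\tag{4}
$$
Indeed, if the right side is finite, then each $\hat H_i$ spans a finite-dimensional space, and $(h_i)\mapsto(h_i\otimes h_i)$ has finite fibres.

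**Symmetry.** Let $u^\ell(x)=h^\ell(x)/|h^\ell(x)|$, or a fixed unit vector when $h^\ell(x)=0$. Put $g^\ell(x)=W^\ell u^{\ell-1}(x)$. This is a standard Gaussian vector independent of $\mathcal F_{\ell-1}=\sigma(W^1,\dots,W^{\ell-1})$. Let $M_\ell(x)$ be the list $g^1(x),\dots,g^\ell(x)$ with the coordinates of each vector sorted. A field is *$\ell$-symmetric* if $F(x)$ is a deterministic Borel function of $M_\ell(x)$, the same function for all $x$.

Since $z^\ell=|h^{\ell-1}|\,g^\ell$, induction shows that $|h^\ell(x)|$ is a function of $M_\ell(x)$. Likewise, $u^\ell(x)$ is a function of $(M_{\ell-1}(x),g^\ell(x))$ for $\ell\geq1$.

**Proposition 6.** *Every limit of an $\ell$-symmetric field of degree $D$ has dimension at most $D(2^\ell-1)$.*

The bound does not involve the widths or the activations. It is proved in Appendix A.3.

### 4.2 Removing one layer

Let $F(x)=\Phi(M_{\ell-1}(x),g^\ell(x))$ be a field, and write $u=u^{\ell-1}$. Let $F_j(x)$ be the Hermite component of degree $j$ of the function $\Phi(M_{\ell-1}(x),\cdot)$, viewed as an element of a Hilbert-valued Gaussian $L^2$ space. For $J\subset\{0,1,2,\dots\}$ define
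$$
F_J=\bigoplus_{j\in J}F_j,\qquad P_J=\bigoplus_{j\in J}F_j\otimes u^{\otimes j},\qquad F^J(x)=\sum_{j\in J}F_j(x)\big(g^\ell(x)\big).
$$
The field $F_J$ is $(\ell-1)$-symmetric. Given $\mathcal F_{\ell-1}$, the vectors $g^\ell(x)$ and $g^\ell(y)$ have correlation $c(x,y)=\langle u(x),u(y)\rangle$. Mehler's formula gives
$$
\mathbb E\big[k_{F^J}(x,y)\mid\mathcal F_{\ell-1}\big]=\sum_{j\in J}\langle F_j(x),F_j(y)\rangle\,c(x,y)^j=k_{P_J}(x,y).\tag{5}
$$
We also use the pseudometrics
$$
\delta_j(x,y)=\big(1-c(x,y)^{2j}\big)^{1/2}=2^{-1/2}\,\big|u(x)^{\otimes2j}-u(y)^{\otimes2j}\big|.
$$

**Lemma 7.** *Suppose that $F$ has degree $D$. Let $\mathrm{ev}$ and $\mathrm{od}$ be the sets of even and odd integers greater than $D$.*

*(a) Each $P_J$ is a field of degree $D$. In every limit, $\hat F^J$ is the image of $\hat P_J$ under a random linear map.*

*(b) For admissible $x,y_1,\dots,y_{D+1}$,*
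$$
\mathbb E\sum_{j>D}|F_j(x)|^2\min_a\delta_j(x,y_a)^2\to0.
$$

*(c) For $J\in\{\mathrm{ev},\mathrm{od}\}$, we have $k_{P_J}(x,y)^2-k_{F_J}(x,y)^2\to0$ in $L^1$ for all $x,y$, and $F_J\otimes F_J$ has degree $2D$.*

*(d) For every $j$ and every deterministic linear contraction $\Lambda$, the field $\Lambda F_j\otimes\Lambda F_j$ has degree $2D$.*

The proof is in Appendix A.2. Part (b) says that high Hermite degrees can occur only where the direction $u$ is essentially constant up to sign.

### 4.3 Proof of the moment bound

Call a field $V$ *good at level $\ell$* if the following three conditions hold:

1. $V=A\oplus(B\otimes u^\ell)$, where $A$ and $B$ are $\ell$-symmetric.
2. $V$ has degree $1$.
3. Every limit $\hat V$ is the restriction of an injective linear map on $\mathbb R^d$.

**Lemma 8.** *If $V$ is good at level $\ell$, where $1\le\ell\le L$, then there is a field $V'$, good at level $\ell-1$, such that $\mathbb E|V'(x)|^2\le\mathbb E|V(x)|^2$ and*
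$$
\limsup\mathbb E|V(x)|^{2p}\le(2p-1)^p\,\limsup\mathbb E|V'(x)|^{2p}\qquad(x\in S_0,\ p\ge1).
$$

*Proof.* Apply Section 4.2 to $F=V$ with $D=1$. Let $J$ run over the four sets $\{0\},\{1\},\mathrm{ev},\mathrm{od}$, and put $P=\bigoplus_JP_J$. By Lemma 7(a), every limit $\hat P$ is linear. It is injective because its linear image $\hat V$ is. Thus $\hat P(S_0)$ is dense in an ellipsoid, and
$$
\dim\hat P=d-1\ge2^\ell-1.\tag{6}
$$
By Lemma 7(c) and (d), the $(\ell-1)$-symmetric field $G=\bigoplus_JV_J\otimes V_J$ has degree $2$. Proposition 6 gives
$$
\dim\hat G\le2^\ell-2.\tag{7}
$$

Fix $x$ and put $w=\sum_{j\ge2}|V_j(x)|^2$. We claim that $\hat w=0$ in every limit. Since $\delta_j\ge\delta_1$, Lemma 7(b) gives
$$
\hat w\,\min\big\{\hat\delta_1(x,y_1),\hat\delta_1(x,y_2)\big\}=0
$$
for all admissible $x,y_1,y_2$. Work on the event $\hat w>0$, and let $y\in S_0$. Choose three admissible points in a plane containing $x$ and $y$, none parallel to $x$ or $y$. At two of these points $\hat u=\pm\hat u(x)$.

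The map $\hat P_{\{1\}}=\hat V_1\otimes\hat u$ is linear, so its value at $y$ is a combination of its values at those two points. Hence either $\hat V_1(y)=0$ or $\hat u(y)=\pm\hat u(x)$. As $y$ was arbitrary, the kernels of $\hat P_J$ and $\hat V_J$ have the same square for $J=\{1\}$. This also holds for $J=\{0\}$ trivially, and for the other two sets by Lemma 7(c).

On this event, therefore, $\hat G$ has the same kernel as $\bigoplus_J\hat P_J\otimes\hat P_J$. Now (4) and (7) contradict (6), which proves the claim.

It follows that $w\to0$ in probability, and so in $L^1$. The field $V'=V_0\oplus(V_1\otimes u^{\ell-1})$ differs from $P$ by $o(1)$ at every input, so it is good at level $\ell-1$. By (5), $\mathbb E|V'(x)|^2\le\mathbb E|V(x)|^2$.

Given $\mathcal F_{\ell-1}$, the vector $Z=V^{\{0,1\}}(x)$ is an affine function of a Gaussian vector, with second moment $|V'(x)|^2$. Each coordinate satisfies the Gaussian hypercontractive bound $\|Z_i\|_{2p}^2\le(2p-1)\|Z_i\|_2^2$, conditionally on $\mathcal F_{\ell-1}$. Minkowski's inequality then gives
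$$
\mathbb E|Z|^{2p}\le(2p-1)^p\,\mathbb E|V'(x)|^{2p}.
$$
Finally, $\mathbb E|V(x)-Z|^2=\mathbb Ew\to0$. All moments of $V(x)-Z$ are bounded, so it also tends to zero in $L^{2p}$. ∎

*Proof of Theorem 5.* The law of $|h^L(x)|$ does not depend on $x$, and it converges to that of $|Tx|$. Choose deterministic cut-offs $R\to\infty$ so slowly that every moment of $\min(|h^L(x)|,R)$ converges to the corresponding moment of $|Tx|$. Then
$$
V=\min(|h^L|,R)\,u^L
$$
is a field whose kernel converges in law to $\langle Tx,Ty\rangle$. Hence it is good at level $L$.

Apply Lemma 8 $L$ times. A field that is good at level $0$ has deterministic norm, so its $2p$-th moment is the $p$-th power of its second moment. This proves (2) on $S_0$, and continuity extends it to the sphere. ∎

## 5 Unbounded Depth: Universality

Call a prior on $\bigcup_dS^{d-1}$ *continuous isotropic* if the law of $(\Sigma(x_a,x_b))_{a,b}$ is a weakly continuous function of the Gram matrix $(x_a\cdot x_b)_{a,b}$, for tuples of every length.

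**Theorem 9.** *For every continuous isotropic prior $\Sigma$, finite set $X$, integer $r$ and $\varepsilon>0$, there is a network whose prior $\Sigma'$ satisfies $\operatorname{dist}_{X,r}(\Sigma,\Sigma')<\varepsilon$. No fixed number of hidden layers suffices for all such $\Sigma,X,r,\varepsilon$.*

The weights remain independent standard Gaussians. By comparison, [DHM⁺24] obtain prescribed non-Gaussian laws by changing the joint law of the parameters. The first assertion follows from the next result, proved in Appendix A.4.

**Proposition 10.** *Let $\Xi$ be a prior on $\mathbb R^k\setminus\{0\}$ whose finite-dimensional laws depend weakly continuously on the points. Let $W$ be an independent standard Gaussian $k\times d$ matrix. Then the prior $\Xi(Wx,Wy)$ is approximable at depth $k+4$.*

*Proof of Theorem 9.* Take $\Xi(v,v')=\Sigma(v/|v|,v'/|v'|)$. As $k\to\infty$, the Gram matrix of the points $Wx/|Wx|$, $x\in X$, converges in probability to that of $X$. This proves the first assertion. The second follows from Theorem 2, since linear networks have continuous isotropic priors. ∎

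A single prior can require unbounded depth. Consider $\Sigma(x,y)=e^G\,x\cdot y$ with $G\sim N(0,1)$, which has the kind of log-normal scale that arises when depth is proportional to width [HN20]. It violates (2) for every $L$. Hence on $S^{d-1}$ it is not approximable at any depth $L\le\log_2d$.

Proposition 10 also shows that the widths in Theorem 2 must grow with $L$. A linear network of any depth with $n_1\le L-4$ is approximable at depth $L$.

## 6 Conclusion

For Gaussian weights and unit-norm inputs, one hidden layer exhausts the Gaussian limits of fully connected networks. The finite-width priors instead form a strict infinite hierarchy, and its union is dense among continuous isotropic priors. For the non-linear networks of Theorem 3, the gap to one hidden layer has exactly the para-Gaussian order $1/n$.

Three questions remain open. The gap in Theorem 2 comes from compactness, and we have no estimate for it. The least width for which that theorem holds lies between $L-3$ and $2^L$. Finally, we have separated standard ReLU networks from one hidden layer, but not from every smaller depth.

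## A Proofs

### A.1 Proof of (1) and Theorem 3

All estimates are uniform for $\rho\in U$.

**The deep network.** Let $\Sigma^\ell$ be the Gram matrix of $h^\ell$ on the four inputs, and put
$$
\Psi_\ell(S)_{\alpha\beta}=b_\ell+\mathbb E_{\zeta\sim N(0,S)}[\varphi_\ell(\zeta_\alpha)\varphi_\ell(\zeta_\beta)].
$$
This map has polynomial growth and is smooth near positive definite matrices. We have $\Sigma^\ell=\Psi_\ell(\Sigma^{\ell-1})+\xi^\ell$, where $\xi^\ell$ is an average of $n$ conditionally independent centred terms.

Let $\Delta^\ell=\Sigma^\ell-K_\ell(\rho)$. The Marcinkiewicz–Zygmund inequality, Taylor's formula and induction give, in every $L^p$,
$$
\Delta^\ell=O(n^{-1/2}),\qquad \Delta^\ell=\Psi_\ell'(K_{\ell-1}(\rho))\,\Delta^{\ell-1}+\xi^\ell+O(n^{-1}).
$$
In particular, $\mathbb E\Delta^L=O(1/n)$. The $\xi^\ell$ are martingale differences, and $n\operatorname{Cov}(\xi^\ell)$ tends to the covariance of the products $\varphi_\ell(\zeta_\alpha)\varphi_\ell(\zeta_\beta)$.

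The $(\alpha,\beta)$ entry of $\Psi_L\circ\dots\circ\Psi_{\ell+1}$ depends only on $S_{\alpha\beta}$, $S_{\alpha\alpha}$ and $S_{\beta\beta}$. At $S=K_\ell(\rho)$, its derivative in the first variable is $A_\ell(\rho_{\alpha\beta})$. The other two derivatives are equal, and we call them $B_\ell(\rho_{\alpha\beta})$. This proves (1).

**Upper bound.** The density of two outputs with covariance $S$ is a smooth $L^1$-valued function of $S$ near $K_L(\rho)$. Expand it to first order with a quadratic remainder, and use $|\mathbb E\Delta^L|+\mathbb E|\Delta^L|^2=O(1/n)$. The deep network is then within $O(1/n)$ of its Gaussian limit in total variation, as is well known.

Write $K_L(t)=\sum_jp_jt^j$. As in [DFS16, SAD22], the activation $\varphi^*=\sum_j\sqrt{p_j/j!}\,\mathrm{He}_j$ gives a bias-free shallow network with limiting kernel $K_L$. The products $\varphi^*(\zeta_\alpha)\varphi^*(\zeta_\beta)$ are uniformly integrable over $\rho$. So, as its width grows, this network converges to the same Gaussian law in total variation, uniformly on $U$.

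**Lower bound.** For a prior with outputs $z_1,z_2$, put
$$
\chi(\rho)=\mathbb E\cos\big(z_1(x_1)+z_1(x_2)+z_2(x_3)+z_2(x_4)\big)=\mathbb Ee^{-Y-Y'},
$$
where $Y=\frac12\sum_{\alpha,\beta\in\{1,2\}}\Sigma(x_\alpha,x_\beta)$ and $Y'$ is the same sum over $\{3,4\}$. Obtain $\rho^0\in U$ from $\rho$ by resetting $\rho_{13},\rho_{14},\rho_{23},\rho_{24}$ to their values at the centre of $U$. Define
$$
\lambda(\rho)=\log\chi(\rho)-\log\chi(\rho^0).
$$
By Lemma 4, there is a smooth function $\theta$, compactly supported in the interior of $U$, with $\int\theta\,\Omega C(1,2;3,4)=1$.

For the deep network, the moment bounds above give
$$
\log\chi=\log\mathbb Ee^{-Y}+\log\mathbb Ee^{-Y'}+\operatorname{Cov}(Y,Y')+O(n^{-3/2}).
$$
The first two terms depend only on $\rho_{12}$ and $\rho_{34}$, so they cancel in $\lambda$. The limit of $n\operatorname{Cov}(Y,Y')$ is $C(1,2;3,4)$ plus terms involving at most three inputs, which $\Omega$ kills. Writing $\lambda_n$ for this network, we obtain
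$$
\sup_U|\lambda_n|=O(1/n),\qquad \int\lambda_n\,\Omega\theta=\frac{1+o(1)}n.\tag{8}
$$

For a network with one hidden layer of width $m$, independence of the neurons gives $\chi=e^{-4b_1}\eta^m$. Here $\eta>0$ is the expectation of a bounded function of a Gaussian vector with covariance $(b_0+\rho_{\alpha\beta})$. Thus $\Omega\eta=0$, and so $\Omega$ also kills
$$
m\big(e^{\lambda/m}-1\big)=m\big(\eta(\rho)/\eta(\rho^0)-1\big).
$$
If $|\lambda|\le1$, this function differs from $\lambda$ by at most $\lambda^2$, for every $m\ge1$. Therefore, when $\sup_U|\lambda|\le1$,
$$
\Big|\int\lambda\,\Omega\theta\Big|\le\|\Omega\theta\|_1\,\sup_U\lambda^2.\tag{9}
$$

Suppose that the two networks are within $\varepsilon/n$ throughout $U$, with $\varepsilon\le1$. The cosine is bounded and Lipschitz, and $\chi$ is bounded below for the deep network. Hence $\sup_U|\lambda-\lambda_n|=O(\varepsilon/n)$. Now (8) and (9) give $1+o(1)\le O(\varepsilon)+O(1/n)$, with constants independent of the shallow network. So $\varepsilon$ is bounded below for large $n$. ∎

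### A.2 Proof of Lemma 7

We first prove a product rule: *if $H$ has degree $D$ and $\beta$ is a deterministic bilinear map of norm at most $1$, then $\beta(H,H)$ has degree $2D$.*

Take $2D+2$ admissible points with $\sum_a\gamma_ax_a^{\otimes2D}=0$. Write $x_a^{\otimes D}=\sum_b t_{ab}x_b^{\otimes D}$, with $b$ running over the first $D+1$ points. The tensors $x_b^{\otimes D}\otimes x_{b'}^{\otimes D}$ are linearly independent, so $\sum_a\gamma_at_{ab}t_{ab'}=0$ for all $b,b'$. By (3) and the moment bounds, $H(x_a)=\sum_bt_{ab}H(x_b)+o(1)$ in $L^4$. Substitution proves the rule.

**(a)** By (5) and Jensen's inequality, $P=\bigoplus_{j\ge0}F_j\otimes u^{\otimes j}$ is a field with the same expected kernel as $F$. It therefore has degree $D$, and so does its orthogonal projection $P_J$.

Restrict the kernels to a finite set $X$. For $\varepsilon>0$, (5) gives
$$
\mathbb E\operatorname{tr}\big[(k_{P_J}+\varepsilon I)^{-1}k_{F^J}\big]\le|X|.
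$$
By Fatou's lemma, the same bound holds for the limiting kernels. Letting $\varepsilon\downarrow0$ shows that every null vector of $k_{\hat P_J}$ is a null vector of $k_{\hat F^J}$. So every linear relation among the $\hat P_J(x)$ holds among the $\hat F^J(x)$, which is the assertion.

**(b)** We quantify the usual proof that high tensor powers of non-parallel vectors are independent. Let $R=P(x)-\sum_a\gamma_aP(y_a)$ be the residual in (3), with components $R_j$. Then $\mathbb E|R|^2\to0$.

For $j>D$, write $j=j_1+\dots+j_{D+1}$ with every $j_a\ge j/(2D+2)$. Let $\Pi_a$ be the orthogonal projection onto the complement of $u(y_a)^{\otimes j_a}$. The contraction $I\otimes\Pi_1\otimes\dots\otimes\Pi_{D+1}$ kills all terms of $R_j$ except the one at $x$. Hence
$$
|F_j(x)|^2\prod_a\delta_{j_a}(x,y_a)^2\le|R_j|^2.
$$
Bernoulli's inequality gives $\delta_j^2\le(2D+2)\,\delta_{j_a}^2$, and so
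$$
\mathbb E\sum_{j>D}|F_j(x)|^2\min_a\delta_j(x,y_a)^{2D+2}\le(2D+2)^{D+1}\,\mathbb E|R|^2\to0.
$$
Since $\mathbb E\sum_j|F_j(x)|^2$ is bounded, Hölder's inequality gives (b).

**(c)** Choose $2D+1$ admissible points $y_a$ in a plane containing $x$ and $y$, none parallel to $x$ or $y$. For $v\in\{x,y\}$ put
$$
\tau_j(v)=\max_{|I|=D+1}\ \min_{a\in I}\delta_j(v,y_a).
$$
At most $D$ of the points satisfy $\delta_j(x,y_a)>\tau_j(x)$, and likewise for $y$. So some point satisfies neither inequality, and $\delta_j(x,y)\le\tau_j(x)+\tau_j(y)$. By (b) and Cauchy–Schwarz,
$$
\mathbb E\sum_{j>D}|F_j(x)|\,|F_j(y)|\,\delta_j(x,y)\to0.
$$

Let $\sigma=1$ if $J=\mathrm{ev}$, and let $\sigma\in\{\pm1\}$ be the sign of $c=c(x,y)$ if $J=\mathrm{od}$. For $j\in J$ we have $|c^j-\sigma|=1-|c|^j\le\delta_j(x,y)$. Thus $k_{P_J}(x,y)-\sigma k_{F_J}(x,y)\to0$ in $L^1$, and the moment bounds give the claim about squares.

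These squares are the kernels of $P_J\otimes P_J$ and $F_J\otimes F_J$. The first field has degree $2D$ by the product rule, so the second does too.

**(d)** The field $H=\Lambda F_j\otimes u^{\otimes j}$ has degree $D$ by (a). Regard its values as Hilbert–Schmidt operators. Since $u$ is a unit vector, $HH^*=\Lambda F_j\otimes\Lambda F_j$, and the product rule applies. ∎

### A.3 Proof of Proposition 6

The proof uses the fact that the number of symmetric Hermite polynomials of a given degree is bounded independently of the number of variables. A related use of this fact occurs in the broken sample problem [BH05].

A $0$-symmetric field does not depend on $x$, so its limits have dimension $0$. Let $\ell\ge1$, and assume the result at level $\ell-1$ for all degrees. Let $F$ be $\ell$-symmetric of degree $D$. In the notation of Section 4.2, the function $\Phi(M_{\ell-1}(x),\cdot)$ is invariant under permutations of its $n=n_\ell$ variables. So are its Hermite components.

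**Low degrees.** Choose an orthonormal basis $\{\psi\}$ of the symmetric polynomials of degree at most $D$, with each $\psi$ lying in a single Hermite degree. The size of the basis is bounded in terms of $D$. Along a subsequence, its size and degrees are fixed. Put
$$
s_i(g)=n^{-1/2}\sum_{a=1}^n\mathrm{He}_i(g_a),\qquad 1\le i\le D.
$$
Power sums generate the symmetric polynomials. Hence each $\psi$ is a linear combination $Q_\psi(s)$ of the monomials $\prod_is_i^{m_i}$ with $\sum_i i\,m_i\le D$.

The coefficients can be chosen bounded uniformly in $n$. For each fixed $n$ this follows from finite dimensionality. As $n\to\infty$, the vector $s$ converges with all moments to a vector of independent non-degenerate Gaussians, so the Gram matrix of the monomials has an invertible limit. Along a further subsequence, each $Q_\psi$ converges to a polynomial $\hat Q_\psi$.

Let $F_\psi(x)$ be the coefficient of $\psi$ in $\Phi(M_{\ell-1}(x),\cdot)$, and put $s(x)=s(g^\ell(x))$. Then
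$$
F(x)=\sum_\psi Q_\psi(s(x))\,F_\psi(x)+F^{\mathrm{ev}}(x)+F^{\mathrm{od}}(x).\tag{10}
$$

**Counting dimensions.** By Lemma 7(c) and (d), the $(\ell-1)$-symmetric field
$$
G=\bigoplus_\psi(F_\psi\otimes F_\psi)\ \oplus\ (F_{\mathrm{ev}}\otimes F_{\mathrm{ev}})\ \oplus\ (F_{\mathrm{od}}\otimes F_{\mathrm{od}})
$$
has degree $2D$. By induction, $\dim\hat G\le2D(2^{\ell-1}-1)$.

By Lemma 7(c), replacing $F_{\mathrm{ev}},F_{\mathrm{od}}$ with $P_{\mathrm{ev}},P_{\mathrm{od}}$ does not change the limiting kernel of $G$. So (4) gives the same bound on the dimension of
$$
\hat H=\bigoplus_\psi\hat F_\psi\ \oplus\ \hat P_{\mathrm{ev}}\ \oplus\ \hat P_{\mathrm{od}}.
$$
Pass to the limit in (10), jointly with the tight variables $s(x)\in\mathbb R^D$, and use Lemma 7(a). Then $\hat F(x)$ is the image of $(\hat H(x),\hat s(x))$ under a random polynomial map that does not depend on $x$. Therefore
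$$
\dim\hat F\le2D(2^{\ell-1}-1)+D=D(2^\ell-1).\qquad ∎
$$

### A.4 Proof of Proposition 10

Fix a finite set $X$. It suffices to approximate the law of the kernel on $X$. Let $\pi$ send each point of $\mathbb R^k$ to a nearest point of a finite set $Y\subset\mathbb R^k\setminus\{0\}$. This map is continuous outside a Lebesgue null set. Take $Y$ to be a fine net of a large ball, and approximate $\Xi|_Y$ by a kernel $\Xi^\omega$, where $\omega$ takes finitely many values. We are reduced to the target $\Xi^\omega(\pi(Wx),\pi(Wy))$.

All biases below are zero, and $q_x=\Sigma(x,x)$ refers to the network built so far. Storing several numbers in the digits of one is the device behind superposition theorems such as [MP99].

**Step 1: storing $Wx$ in the norm.** We claim that there are networks with $k$ hidden layers, and continuous maps $\Theta:\mathbb R\to\mathbb R^k$, for which $(\Sigma(x,y),\Theta(q_x))_{x,y\in X}$ is arbitrarily close in law to $(x\cdot y,Wx)_{x,y\in X}$.

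For $k=0$ this is trivial. Given a network and its map $\Theta$, append a layer of width $m$ with activation
$$
\varphi(t)=\operatorname{sgn}(t)\Big(\frac{\lceil mt^2\rceil}{m}+\frac t{m^2}\Big)^{1/2}.
$$
The radicand is non-negative, because $\lceil mt^2\rceil/m\ge|t|/\sqrt m$. Also $|\varphi(t)-t|^2\le1/m+|t|/m^2$. So as $m\to\infty$, the new kernel converges in probability to $\Sigma$, and its diagonal $q_x'$ satisfies $\Theta(q'_x)\to\Theta(q_x)$.

Let $z_i(x)$ be the new pre-activations and put $\zeta_x=m^{-1/2}\sum_iz_i(x)$. Given the earlier layers, $\zeta$ has law $N(0,\Sigma)$. Since $m^2q'_x\in\mathbb Z+\zeta_x/\sqrt m$,
$$
\frac{\sqrt m}{2\pi}\sin(2\pi m^2q'_x)-\zeta_x\to0\quad\text{in probability}.
$$
Adjoin this function of $q_x'$ to $\Theta$. When $\Sigma$ is close to $x\cdot y$, the process $\zeta$ is close in law to an independent new coordinate of $Wx$. This proves the claim.

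**Step 2: reading the norm.** Append a wide layer with activation $e^{\tau t}$. Its squared norm tends to $e^{2\tau^2q_x}$ as its width grows. Let $z(x)$ be the pre-activation of a following layer of width one. If first the width of the exponential layer and then $\tau$ tend to infinity, then $\tau^{-2}\log|z(x)|\to q_x$ in probability. So the labels
$$
y_x=\pi\big(\Theta(\tau^{-2}\log|z(x)|)\big)\in Y
$$
can be made jointly as close in law as we wish to $\pi(Wx)$. Let this single neuron output $R^{2i}$ when $y_x$ is the $i$-th element of $Y$, where $R$ is large.

**Step 3: drawing $\omega$.** A pre-activation in the next layer equals $R^{2i}g$, with the same standard Gaussian $g$ for all inputs. On the event $1/R<|g|<R$, whose probability tends to one as $R\to\infty$, this value determines both $i$ and $g$.

Give this layer width one, and realise $\omega$ as a function of $g$. Let the neuron output $R^{2i'}$, where $i'$ enumerates the pair $(\omega,y_x)$.

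**Step 4: producing the kernel.** Write $\Xi^\omega(y,y')=\sum_{a=1}^{|Y|}v_a(\omega,y)\,v_a(\omega,y')$. Choose bounded functions $f_a$ that are orthonormal for the standard Gaussian measure. Each neuron of the last layer receives $R^{2i'}g'$, with its own Gaussian $g'$. It decodes this value as in Step 3 and outputs
$$
\sum_av_a(\omega,y_x)\,f_a(g').
$$
Set the activation to zero where no decoding is defined. It is bounded uniformly in $R$, so decoding errors contribute $o(1)$ as $R\to\infty$. For large $R$ and large width, the kernel is therefore close in probability to $(\Xi^\omega(y_x,y_{x'}))_{x,x'\in X}$. The network has $k+4$ hidden layers. ∎
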